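# The narrowest modularity spectrum of a sparse graph with given degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the spectral radius of the modularity matrix can be among all graphs with a given degree sequence. For $n$ vertices, $m$ edges, and maximum degree $\Delta\to\infty$ with $\Delta=n^{o(1)}$, we prove a lower bound expressed through a continued fraction in the ordered degrees. When also $\Delta\gg\log^4n$, we construct graphs that attain the same expression, up to an arbitrarily slowly growing rescaling of one parameter. If many more than $m/\Delta^2$ vertices have degree close to $\Delta$, the bound is the band edge found by Nadakuditi and Newman for random graphs, and any graph attaining it has their spectral density. For a bulk of finitely many comparable degrees with mean $c$, plus hubs of a larger comparable degree, their hub formula is optimal when the fraction of hubs is much greater than $1/c$. For rarer hubs it can be beaten unless the bulk is regular, and the largest hub that fits inside the band grows in steps at the fractions $1/c,1/c^2,\ldots$

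## I. Introduction

The eigenvalues of a network's modularity matrix measure how far its edges depart from the pattern expected from the degrees alone. A network with a narrow modularity spectrum is a good expander, having neither strong communities nor strong bipartite structure. For large $d$-regular graphs the narrowest possible spectrum is known. The Alon–Boppana theorem says that the spectral radius is at least $2\sqrt{d-1}-o(1)$ [1], and random regular graphs attain this value [2].

Most networks are far from regular. Nadakuditi and Newman [3] calculated the spectrum of a random graph with arbitrary large expected degrees. They found a continuous band, given by a free multiplicative convolution, and separate eigenvalues for hubs above a critical degree. It is natural to ask whether these results also mark the limit of what is possible, or whether a different wiring of the same degrees can narrow the band or absorb a larger hub.

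In this paper we address this question for networks whose maximum degree $\Delta$ diverges but is $n^{o(1)}$. Our lower bounds hold for every such network, and our constructions also require $\Delta\gg\log^4n$. We obtain three results.

1. A single explicit formula, evaluated at two nearby values of a parameter, bounds the optimal spectral radius from below and above for any degree sequence.
2. If many more than $m/\Delta^2$ vertices have nearly maximal degree, the band edge of Ref. [3] cannot be improved, and attaining it forces the spectral density of Ref. [3].
3. For a bulk of finitely many comparable degrees plus hubs of a larger comparable degree, the optimum is an explicit step function of the number of hubs, which we determine away from its jumps. The hub formula of Ref. [3] gives the first step.

Earlier lower bounds for irregular graphs go through the universal covering tree, following Greenberg [4]. Hoory [5] showed that its spectral radius is at least $2\sqrt{c-1}$ for mean degree $c\ge2$, and Jiang [6] obtained the bound $m^{-1}\sum_xk_x\sqrt{k_x-1}$. Random lifts attain the radius of a given cover in their new eigenvalues [7], but this does not identify the best graph for given degrees. Indeed, no bound valid for all covers can reach the true optimum in general (Sec. VII). Related extremal questions have been studied for the normalized adjacency matrix (see Ref. [8] and work cited there) and, up to constant factors, for the modularity score [9]. Our statement about the density is an analogue of a theorem on regular Ramanujan graphs due to Abért, Glasner, and Virág [10].

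Our lower bound combines the resolvent equation used in Ref. [3] with the expander mixing argument [11]. Our construction uses Lehner's formula [12] and sharp matrix concentration [13, 14]. Reference [14] already applies the latter to graphs built from independent permutations.

## II. The model

Fix integers $1\le k_1\le\cdots\le k_n=\Delta$ with even sum $2m$, and put $c=2m/n$. A *network* is a simple graph in which vertex $x$ has degree exactly $k_x$. Its adjacency matrix is $A$ and its modularity matrix is
$$B=A-\frac{kk^T}{2m},\qquad\text{so that } B\mathbf 1=0 .$$
We seek the minimum $\beta$ of the operator norm $\|B\|$ over all networks. Throughout, $n\to\infty$ and
$$\Delta\to\infty,\qquad \frac{\log\Delta}{\log n}\to0. \tag{1}$$
The *volume* of a set of vertices is the sum of their degrees, and $\preceq$ denotes the positive semidefinite order.

Applied to this degree sequence, the spectral density of Ref. [3] has Stieltjes transform
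$$\frac1n\sum_x\frac1{z-k_xh(z)},\qquad\text{where}\quad h(z)=\frac1{2m}\sum_x\frac{k_x}{z-k_xh(z)} . \tag{2}$$
Above the spectrum, $h(z)$ is the smallest positive solution. Substituting $u=z/h$ shows that the upper edge $b$ of this density satisfies
$$b^2=\min_{u>\Delta}\ \frac{u^2}{2m}\sum_x\frac{k_x}{u-k_x}. \tag{3}$$
The sum runs over all vertices, so $b$ includes the effect of any hubs. The expression being minimized is at least $u$. Jensen's inequality and the choice $u=2\Delta$ give the other two bounds in
$$\max\Big\{\sqrt\Delta,\ 2\sqrt{\textstyle\sum_xk_x^2/2m}\Big\}\le b\le2\sqrt\Delta . \tag{4}$$
In particular $b\ge m^{-1}\sum_xk_x^{3/2}$, so $b$ is always at least Jiang's bound.

## III. Spectral radius of the modularity matrix

Our formula has one integer parameter $L\ge2$, which represents the factor by which neighborhoods grow at each step. Put
$$n_*=2m/\Delta\le n,\qquad N=\lfloor n_*/L\rfloor .$$
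Call the last $N$ vertices the *top* and the others the *bulk*. Given $z,h>0$, define $f$ on the positive integers by downward recursion:
$$f(t)=h\quad(t>n_*),\qquad \frac1{f(t)}=\max\Big\{\frac1h,\ z-k_tf(Lt)\Big\}\quad(t\le n_*). \tag{5}$$
Thus $f(t)$ is a continued fraction in $k_t,k_{Lt},k_{L^2t},\ldots$, capped at $h$. Downward induction shows that $f$ is nondecreasing. Informally, $f(t)$ is the smallest diagonal resolvent entry that $t$ vertices can have at once.

Call $(z,h)$ *feasible* if
$$z>k_{n-N}\,h,\qquad h\ge\frac1{2m}\sum_{x\le n-N}\frac{k_x}{z-k_xh}, \tag{6}$$
and
$$k_{n+1-j}\,f(Lj)\le z\qquad(1\le j\le N). \tag{7}$$
Let $\Lambda(L)$ be the infimum of $z$ over feasible pairs. When $N=0$ we have $\Lambda(L)=b$. A pair that is feasible for $N=0$ is feasible for every $L$, so always $\Lambda(L)\le b$.

**Result 1.** *Assume (1), and let $L$ depend on $n$.*

*(i) If $L/\Delta\to0$, every network has $\|B\|\ge\Lambda(L)-o(\sqrt\Delta)$.*

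*(ii) If $L/\Delta\to\infty$ and $\Delta/\log^4n\to\infty$, some network has $\|B\|\le\Lambda(L)+o(\sqrt\Delta)$.*

The ratio $L/\Delta$ may approach its limit arbitrarily slowly. We will see that $\beta\ge\sqrt\Delta-o(1)$, so the error terms are of lower order. We prove (i) in Sec. IV and (ii) in Sec. V.

## IV. The resolvent and the lower bound

Let $R=\lfloor\log n/(4\log\Delta)\rfloor$, which tends to infinity. Let $A_x$ be the adjacency matrix induced on the ball of radius $R$ about $x$, and put $\rho=\max_x\|A_x\|$. A ball has at most $\sqrt n$ vertices, so the restriction of $kk^T/2m$ to it has norm $o(1)$. Some ball contains a star with $\Delta$ edges. Hence
$$\sqrt\Delta\le\rho\le\|B\|+o(1). \tag{8}$$

We will show that, for any constant $C$, if $L/\Delta\to0$ and $\|B\|\le C\sqrt\Delta$, then
$$\Lambda(L)\le\rho+o(\sqrt\Delta). \tag{9}$$
This proves Result 1(i), since there is nothing to prove when $\|B\|>2\sqrt\Delta$.

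### A. Local resolvents

Fix $\epsilon\in(0,1)$ and take $\zeta=O(\sqrt\Delta)$ with $\zeta\ge\rho+\epsilon\sqrt\Delta$. For a vertex $x$, let $G=(\zeta-A_x)^{-1}$, let $G'$ be the same resolvent with $x$ deleted, and set $g_x=G_{xx}$. Both matrices are positive definite, have nonnegative entries, and have norm at most $1/(\epsilon\sqrt\Delta)$. The Schur complement formula gives
$$\frac1{g_x}=\zeta-\sum_{y,y'\sim x}G'_{yy'} .$$
The sum lies between $0$ and $k_x\|G'\|$. Multiplying by $g_x/\zeta$, we find
$$0\le g_x-\frac1\zeta\le\frac{k_x}{\epsilon^2\Delta^{3/2}} . \tag{10}$$

Let $e_x$ be the part of the sum with $y\ne y'$. It satisfies $0\le e_x\le\zeta$ and is nonincreasing in $\zeta$.

For the diagonal terms we have $G_{yy}-G'_{yy}=G_{xy}^2/G_{xx}$, and these differences sum to at most $(G^2)_{xx}/G_{xx}\le\|G\|$. Moreover, if $y\sim x$, closed walks of length at most $R$ from $y$ stay in the balls about both $x$ and $y$. Comparing power series gives
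$$|G_{yy}-g_y|\le\frac{(\rho/\zeta)^R}{\zeta-\rho}=o(\Delta^{-1/2}).$$
Therefore, uniformly in $x$,
$$\frac1{g_x}+(Ag)_x+e_x=\zeta+o(\sqrt\Delta). \tag{11}$$

Now put $h=\sum_xk_xg_x/2m$, which is at most $1/(\epsilon\sqrt\Delta)$. Since $B\mathbf 1=0$, Eq. (10) and the bound $\sum_xk_x^2\le2m\Delta$ give
$$Ag=hk+Bg,\qquad |Bg|^2=|B(g-\mathbf 1/\zeta)|^2\le\frac{C^2n_*}{\epsilon^4}. \tag{12}$$

### B. Counting exceptional vertices

Take $\zeta=\rho+\epsilon\sqrt\Delta$ and $z=\rho+3\epsilon\sqrt\Delta$. We show that $(z,h)$ is feasible for large $n$. For $\theta>0$ define
$$U(\theta)=\{x:\ (Ag)_x<\theta k_x-\epsilon\sqrt\Delta\}.$$
Equations (11) and (12) imply, respectively,
$$0<\frac1{g_x}\le z-\theta k_x-e_x\qquad\text{for }x\notin U(\theta), \tag{13}$$
$$|U(h)|\le\frac{C^2n_*}{\epsilon^6\Delta}. \tag{14}$$

Because $L=o(\Delta)$, Eq. (14) gives $|U(h)|\le N$. At least $n-N$ vertices therefore satisfy $z>k_xh$ and $g_x\ge1/(z-k_xh)+e_x/z^2$. The $i$th smallest of their degrees is at least $k_i$, and $k/(z-kh)$ increases with $k$. Hence $z>k_{n-N}h$ and
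$$h\ge\frac1{2m}\sum_{x\le n-N}\frac{k_x}{z-k_xh}+\frac{\bar e}{z^2},\qquad \bar e=\frac1{2m}\sum_{x\notin U(h)}k_xe_x\ge0 . \tag{15}$$
This establishes (6).

To establish (7), we prove by downward induction that
$$|U(f(t))|<t/L\qquad\text{for every }t\ge1. \tag{16}$$
If $t\ge\epsilon^2n_*/4$, this follows from (14), because $f(t)\le h$ and $L=o(\Delta)$.

For smaller $t$, let $S=\{1,\ldots,t\}\cup U(f(Lt))$. By induction $|S|<2t$, so the volume of $S$ is less than $(\epsilon^2/2)\,2m$. For $y\notin S$, Eq. (13) gives
$$\frac1{g_y}\le z-k_tf(Lt)\le\frac1{f(t)} .$$
Consequently $(Ag)_x\ge f(t)\,[k_x-(A\mathbf 1_S)_x]$ for every $x$. If $x\in U(f(t))$, it follows that
$$(A\mathbf 1_S)_x>\epsilon\sqrt\Delta/f(t)\ge\epsilon^2\Delta .$$
The rank-one term $kk^T/2m$ accounts for at most $\epsilon^2\Delta/2$ of this, so $(B\mathbf 1_S)_x>\epsilon^2\Delta/2$. But $|B\mathbf 1_S|^2\le2C^2\Delta t$, and hence
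$$|U(f(t))|\le\frac{8C^2t}{\epsilon^4\Delta}<\frac tL .$$
This proves (16).

Taking $t=Lj$, we see that one of the last $j$ vertices lies outside $U(f(Lj))$. Applying (13) to that vertex gives (7). Thus $\Lambda(L)\le\rho+3\epsilon\sqrt\Delta$, and (9) follows because $\epsilon$ is arbitrary.

## V. Networks with narrow spectra

We now prove Result 1(ii). Suppose $L/\Delta\to\infty$, fix $\epsilon>0$, and take a feasible pair with $z\le\Lambda(L)+\epsilon\sqrt\Delta$. We surround the top vertices with trees of low-degree vertices and then place the remaining edges at random.

### A. Shielding the hubs

Give the top vertex $n+1-j$ the *index* $j$, and give the bulk vertex $j$ the index $j$ as well. For a vertex $x$ of index $j$, put $\theta_x=f(Lj)$. Feasibility implies $k_x\theta_x\le z$ for all $x$. Call $x$ *shielded* if $\theta_x<h$, which requires $j\le N$.

Divide the vertices $1,\ldots,2N\Delta$ into consecutive blocks of size $\Delta$. These vertices all belong to the bulk, since $N\Delta=o(n)$. A shielded vertex of index $j$ is assigned block $2j-1$ if it is in the top and block $2j$ if it is in the bulk.

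Process the shielded top vertices first and then the shielded bulk vertices in increasing order. Join each to just enough vertices of its block to bring its degree to $k_x$. The blocks are disjoint and each bulk vertex precedes its own block. The result is therefore a forest in which every vertex has at most one parent. Let $F$ be its adjacency matrix, let $k^\circ=k-F\mathbf 1\ge0$ be the remaining degrees, and put $D=\operatorname{diag}(k^\circ)$.

If $y$ is a child of a vertex $x$ of index $j$, then $y\le2j\Delta\le Lj$. Monotonicity of $f$ and Eq. (5) give
$$f(y)\le\theta_x<h,\qquad \frac1{f(y)}=z-k_y\theta_y .$$
For any real vector $\phi$, apply to each such edge the inequality
$$2|\phi_x\phi_y|\le f(y)\phi_x^2+\phi_y^2/f(y).$$
In the resulting bound on $\phi^T(hD\pm F)\phi$, the children of $x$ and the term $hk_x^\circ$ together contribute at most $k_x\theta_x\phi_x^2$. Its parent, if any, contributes $(z-k_x\theta_x)\phi_x^2$. Hence $hD\pm F\preceq z$, and the matrices
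$$Z_\pm=(z+\epsilon\sqrt\Delta-hD\mp F)^{-1} \tag{17}$$
are positive definite with norm at most $1/(\epsilon\sqrt\Delta)$.

Put $2m^\circ=\sum_xk_x^\circ$. The forest has at most $2N\Delta$ edges, so $1-m^\circ/m\le4/L$. The top and the blocks together have volume at most $3N\Delta^2=o(m)$. Every other vertex is isolated in the forest and has $(Z_\pm)_{xx}\le1/(z-k_xh)$. Equation (6) thus implies
$$\frac1{2m^\circ}\sum_xk_x^\circ(Z_\pm)_{xx}\le h+o(\Delta^{-1/2}). \tag{18}$$
Also $|k|^2\le2m\Delta$ and $|k-k^\circ|^2\le8m\Delta/L$, so
$$\Big\|\frac{k^\circ k^{\circ T}}{2m^\circ}-\frac{kk^T}{2m}\Big\|=O(\Delta/\sqrt L)=o(\sqrt\Delta). \tag{19}$$

### B. The remaining edges

We use the following consequence of the concentration theorem of Brailovskaya and van Handel [14], which builds on Ref. [13], and Lehner's formula [12] for the edge of the associated free model.

*Let $A_0$ be a fixed real symmetric $n\times n$ matrix. Let $X$ be a sum of independent, mean-zero, real symmetric matrices, each of norm at most $2$. Put $\sigma^2=\|\mathbb EX^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability $1-O(1/n)$, every positive definite $Z$ satisfies*
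$$\begin{aligned}\lambda_{\max}(A_0+X)\le{}&\lambda_{\max}\big(A_0+Z^{-1}+\mathbb E[XZX]\big)\\&+O\big(\sqrt{v\sigma}\log^{3/4}n+v\log^{1/2}n+\sigma^{2/3}\log^{2/3}n+\log n\big),\end{aligned} \tag{20}$$
*with universal implied constants.*

Let each vertex $x$ independently choose $k_x^\circ$ of the colors $1,\ldots,\Delta$, uniformly without replacement. Let $V_\nu$ be the set of vertices choosing color $\nu$, and put
$$\xi_\nu=\mathbf 1_{V_\nu}-k^\circ/\Delta,\qquad \bar w=\mathbb E|V_\nu|=2m^\circ/\Delta=n^{1-o(1)} .$$
Each of the $O(\Delta^2)$ quantities
$$|V_\nu|,\qquad \xi_\nu^T\xi_\mu,\qquad \epsilon\sqrt\Delta\sum_{x\in V_\nu}(Z_\pm)_{xx}$$
is a sum of independent terms with total variance at most $\bar w$. By Chebyshev's inequality we can fix the colors so that all of them are within $\bar w^{2/3}$ of their means.

Since $\sum_\nu\xi_\nu=0$, the expected Gram matrix of the $\xi_\nu$ has zero row sums. Its off-diagonal entries are equal and its diagonal entries are at most $\bar w$, so its norm is at most $2\bar w$. The actual Gram matrix then has norm at most $3\bar w$, and
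$$\Big\|\frac1{\bar w}\sum_\nu\mathbf 1_{V_\nu}\mathbf 1_{V_\nu}^T-\frac{k^\circ k^{\circ T}}{2m^\circ}\Big\|=\frac1{\bar w}\Big\|\sum_\nu\xi_\nu\xi_\nu^T\Big\|\le3 . \tag{21}$$

Remove one vertex from each $V_\nu$ of odd size, using a different vertex each time. Let $M_\nu$ be the adjacency matrices of independent uniform perfect matchings of the resulting sets, and put $X=\sum_\nu(M_\nu-\mathbb EM_\nu)$. A uniform matching of $w$ vertices has mean $(\mathbf 1\mathbf 1^T-I)/(w-1)$. Equations (19) and (21) therefore give
$$\Big\|\sum_\nu\mathbb EM_\nu-\frac{kk^T}{2m}\Big\|=o(\sqrt\Delta). \tag{22}$$

Next we bound $\mathbb E[XZX]$ for $Z=Z_\pm$. Consider one matching $M$ on a set $V$ of size $w$. For $x\in V$,
$$\mathbb E(MZM)_{xx}=\frac1w\sum_{y\in V}Z_{yy}+O(\|Z\|/w).$$
By (18) and our choice of colors, this is at most $h+o(\Delta^{-1/2})$. For distinct $x,y\in V$,
$$\mathbb E(MZM)_{xy}=\frac{Z_{xy}}{w-1}+\frac{\sum_{x'\ne y'\in V\setminus\{x,y\}}Z_{x'y'}}{(w-1)(w-3)}=\frac{Z_{xy}}{w-3}+\alpha_x+\alpha_y ,$$
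where inclusion–exclusion gives numbers $\alpha_x=O(\|Z\|/w)$.

The matrix $Y=M-\mathbb EM$ annihilates $\mathbf 1_V$, and $\mathbb E[YZY]\preceq\mathbb E[MZM]$. Projecting orthogonally to $\mathbf 1_V$ leaves the left side unchanged and removes the terms $\alpha\mathbf 1_V^T+\mathbf 1_V\alpha^T$ from the right. Thus $\mathbb E[YZY]\preceq[h+o(\Delta^{-1/2})]\,I_V$. Summing over colors,
$$\mathbb E[XZX]\preceq hD+o(\sqrt\Delta). \tag{23}$$

Clearly $\sigma^2\le4\Delta$. Within a matching, two edge indicators have covariance $O(w^{-1})$, $O(w^{-2})$, or $O(w^{-3})$, according as the edges are equal, adjacent, or disjoint. Taking row sums gives $v^2=O(\Delta/\bar w)\le1$. The error in (20) is therefore $o(\sqrt\Delta)$ when $\Delta\gg\log^4n$.

Apply (20) to $\pm(F+X)$ with $Z=Z_\pm$. Using (17), (22), and (23), we find that with probability $1-o(1)$
$$\Big\|F+\sum_\nu M_\nu-\frac{kk^T}{2m}\Big\|\le z+\epsilon\sqrt\Delta+o(\sqrt\Delta). \tag{24}$$

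### C. Removing multiple edges

No forest edge is repeated, because a parent has no remaining degree. The partners of a vertex in different matchings are independent, and each repeats an earlier partner with conditional probability at most $2\Delta/\bar w$. The expected number of surplus edges is thus $O(\Delta^2)$. The probability that some vertex meets two of them is at most $n(2\Delta^2/\bar w)^2=o(1)$.

We may therefore assume that (24) holds and that the surplus edges form a matching of size at most $\Delta^3$. Delete them. Each vertex now lacks at most two edges, and the total deficit is even and $O(\Delta^3)$.

Pair up the missing edge ends. For each pair $x,y$, possibly with $x=y$, delete an edge $x'y'$ and insert $xx'$ and $yy'$. Choose the edges $x'y'$ to be disjoint and at distance at least two from all deficient vertices. This is possible because only $O(\Delta^5)=o(m)$ edges are excluded.

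The result is a simple graph with exactly the required degrees. We have changed $O(1)$ entries in each row, each by $O(1)$, so the norm in (24) changes by $O(1)$. Letting $\epsilon\to0$ proves Result 1(ii).

## VI. The band edge and the spectral density

**Result 2.** *Assume (1). Suppose that for some $\delta\to0$ the number $M$ of vertices of degree at least $(1-\delta)\Delta$ satisfies $M\Delta^2/m\to\infty$.*

*(i) Every network has $\|B\|\ge(1-o(1))\,b$. If $\Delta/\log^4n\to\infty$, then $\beta/b\to1$.*

*(ii) If networks satisfy $\|B\|\le(1+o(1))\,b$, then the eigenvalue distribution of $B$ and the distribution defined by (2), both rescaled by $\sqrt\Delta$, are at Lévy distance $o(1)$.*

For comparable degrees, the hypothesis asks only that a fraction $\gg1/c$ of the vertices have nearly maximal degree.

The upper bound in (i) is Result 1(ii) with $L=2n$. For the lower bound, put $\omega=M\Delta^2/m$ and $L=\lceil\Delta/\sqrt\omega\rceil$, so that $L=o(\Delta)$ and $N=o(M)$. Let $(z,h)$ satisfy (6) and put $u=z/h$. Then $u>(1-\delta)\Delta$ and
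$$z^2\ge\frac{u^2}{2m}\sum_{x\le n-N}\frac{k_x}{u-k_x}.$$
Set $u'=u/(1-\delta)>\Delta$. Each top term $k_x/(u'-k_x)$ is at most each of the $M-N$ largest terms of this sum. The full sum at $u'$ is therefore at most $1+N/(M-N)$ times the bulk sum at $u$. By (3),
$$z\ge(1-o(1))\,b\qquad\text{for every pair satisfying (6).} \tag{25}$$
With Result 1(i), this proves (i).

For (ii), return to (15) with this $L$, and write $\Phi$ for the first term on its right side. If $\tau^2=h/\Phi$, the pair $(z/\tau,h/\tau)$ still satisfies (6). Since $z\le b+3\epsilon\sqrt\Delta+o(\sqrt\Delta)$, Eq. (25) gives $\tau\le1+3\epsilon+o(1)$. Also $h<z/[(1-\delta)\Delta]$. Hence
$$\bar e\le(\tau^2-1)z^2h=O(\epsilon\sqrt\Delta),$$
with an absolute constant. The omitted set $U(h)$ has volume $o(m)$ by (14).

Now apply Sec. IV A with $\zeta/\sqrt\Delta$ fixed in $[10,11]$, and let $g_x$, $e_x$, and $h$ refer to this value. Since $e_x$ is nonincreasing in $\zeta$ and $\epsilon$ above was arbitrary, $\sum_xk_xe_x/2m=o(\sqrt\Delta)$. Equations (11) and (12) then show that, outside a set of volume $o(m)$,
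$$g_x=\frac1{\zeta-k_xh}+o(\Delta^{-1/2}).$$
By (10), the difference between $g_x$ and $1/(\zeta-k_xh)$ on the exceptional set is $O(k_x/\Delta^{3/2})$. That set can therefore be ignored in both uniform and degree-weighted averages.

The degree-weighted average shows that $h$ solves the fixed-point equation in (2) up to $o(\Delta^{-1/2})$. That equation is a contraction on $[0,\Delta^{-1/2}]$, with constant at most $1/81$, so $h=h(\zeta)+o(\Delta^{-1/2})$. The uniform average of $g_x$ thus agrees with the Stieltjes transform (2) to the same accuracy.

Finally, for fixed $i$, every term of $(A-kk^T/2m)^i$ other than $A^i$ has entries at most $\Delta^{i+1}/2m=o(1)$ in absolute value. Comparing power series gives $g_x=[(\zeta-B)^{-1}]_{xx}+o(\Delta^{-1/2})$. The two rescaled distributions are supported in $[-3,3]$, and their Stieltjes transforms agree asymptotically on $[10,11]$. Their limits along any subsequence therefore coincide, which proves (ii).

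## VII. Spectrum of the adjacency matrix

Expansion is often measured by $\lambda=\max(\lambda_2,-\lambda_n)$, where $\lambda_1\ge\cdots\ge\lambda_n$ are the eigenvalues of $A$. *If $\Delta=O(c)$, Results 1 and 2(i) hold with $\lambda$ in place of $\|B\|$.*

Interlacing gives $\lambda\le\|B\|$, which settles the upper bounds. For the lower bounds we may assume $\lambda\le2\sqrt\Delta$. By (9), it suffices to show that $\rho\le\lambda$ and $\|B\|=O(\sqrt\Delta)$.

The vertices at distance at least two from a given ball induce a graph of mean degree $c-o(1)>\lambda$. The disjoint union of this graph and the ball is an induced subgraph, so it has at most one eigenvalue above $\lambda$. Hence $\rho\le\lambda$.

Next write $A=\lambda_1\psi\psi^T+E$ with $|\psi|=1$ and $\|E\|\le\lambda$, and let $\Pi=I-k\mathbf 1^T/2m$. Then $B=\Pi A\Pi^T$, $\Pi k=0$, and $\|\Pi\|\le1+\Delta/c=O(1)$. From $k=\lambda_1(\psi^T\mathbf 1)\psi+E\mathbf 1$ and $|k|\ge c\sqrt n$ we get
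$$|\Pi\psi|\le\|\Pi\|\,\frac{\lambda}{c-\lambda}=O(\Delta^{-1/2}).$$
Thus $\|B\|\le\|\Pi\|^2\lambda+\Delta|\Pi\psi|^2=O(\sqrt\Delta)$, as required.

The negative end of the spectrum cannot be left out. There are arbitrarily large bipartite graphs with degrees $d_1\ne d_2$ on the two sides and $\lambda_2\le\sqrt{d_1-1}+\sqrt{d_2-1}$ [15]. This value, which is the spectral radius of their universal cover, is smaller than the lower bound $\sqrt{2(d_1+d_2)}$ on $b$ in (4).

## VIII. Network hubs

When the vertices of highest degree are rare, $b$ need no longer be optimal. Fix positive integers $d_1<\cdots<d_\ell<u$ and positive fractions $p_1,\ldots,p_\ell$ summing to one. Consider networks with $M\ge1$ hubs of degree $su$, whose other vertices have degrees $sd_i$ in proportions tending to $p_i$. The integer $s$ sets the scale of the degrees.

Let $b_0$ and $h_0(z)$ be the band edge and the function in (2) for the degrees $d_i$ with weights $p_i$. For $z\ge b_0$ define
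$$h_{r+1}(z)=\frac1{z-d_1h_r(z)} . \tag{26}$$
Since $h_0$ is a weighted mean of the numbers $1/(z-d_ih_0)$, we have $h_1\le h_0$, strictly if $\ell\ge2$. The sequence decreases to the smaller fixed point $h_\infty$ of (26). For $0\le r\le\infty$ put
$$z_r=\min\{z\ge b_0:\ u\,h_r(z)\le z\}. \tag{27}$$
The equation $h_0(z)=z/u$ is the hub equation of Ref. [3], so $z_0$ is the value predicted there for a random graph.

**Result 3.** *Suppose $s=n^{o(1)}$ and $s/\log^4n\to\infty$. If, for an integer $r\ge0$,*
$$s^{-r-1}\ll M/n\ll s^{-r},$$
*then $\beta/\sqrt s\to z_r$. If $M/n\ll s^{-r}$ for every $r$, as for a single hub, then $\beta/\sqrt s\to z_\infty$. The same limits hold for the minimum of $\lambda$.*

To prove this, first let $r$ be finite. In each part of Result 1, let $L/\Delta$ approach its limit so slowly that $L\to\infty$, $ML^r=o(n)$, and $ML^{r+1}>n$. Measure $z$ in units of $\sqrt s$, and $h$ and $f$ in units of $1/\sqrt s$. Note that $n_*$ is of order $n$ and $N=o(n)$.

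If $r\ge1$, all the hubs lie in the top. The vertices numbered $ML,\ldots,ML^r$ have degree $sd_1$, so $f(ML)$ results from $r$ steps of (26), started at $h$ and capped at $h$. Condition (7) reduces to $uf(ML)\le z$, because smaller $j$ follow from monotonicity of $f$ and larger $j$ follow from (6).

If $r=0$, some hubs remain in the bulk. Condition (6) then includes $uh<z$, which implies (7). The hubs add a nonnegative term to the sum in (6), and this term vanishes in the limit for any fixed pair with $uh<z$.

In either case, feasible pairs with bounded $z$ have subsequential limits satisfying (6) for the distribution $p$. Such a limit has $z\ge b_0$ and $h\ge h_0(z)$, and the cap is inactive because $h\ge1/(z-d_1h)$. It follows that $uh_r(z)\le z$, so $z\ge z_r$.

Conversely, the pair $(z_r+\epsilon,h_0(z_r))$ satisfies the limiting conditions strictly and is feasible for large $n$. Thus $\Lambda(L)/\sqrt s\to z_r$ for both choices of $L$.

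For $r=\infty$, take both values of $L$ between $\sqrt s$ and $s^2$. For every fixed $i$, the value $f(ML)$ lies between the results of $i$ capped steps of (26) started at $0$ and at $h$. The iterates started at $0$ increase to $h_\infty$, and those started at $h_0$ decrease to it, so the same argument applies. The statement about $\lambda$ follows from Sec. VII.

### A. Example solutions

By (27), the hubs can be absorbed into the band, to leading order, exactly when $u\le u_r=b_0/h_r(b_0)$. Here $u_0$ is the critical degree of Ref. [3], and (26) becomes
$$u_{r+1}=b_0^2\Big(1-\frac{d_1}{u_r}\Big),\qquad u_\infty=\tfrac12\Big(b_0^2+b_0\sqrt{b_0^2-4d_1}\Big). \tag{28}$$

For a regular bulk, $b_0^2=4d_1$ and $u_r=2d_1$ for every $r$. The threshold of twice the mean degree found in Ref. [3] then cannot be raised by any wiring. For $\ell\ge2$, the thresholds increase strictly with $r$.

Take the two-degree example of Ref. [3], with $d_1=50$, $d_2=100$, and $p_1=\frac14$, scaled by $s$. Here $b_0\simeq19.51$, whereas Jiang's bound gives $19.16$ in the same units. Evaluating (27) and (28) gives the following values.

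| Fraction of hubs $M/n$ | Largest absorbable $u$ | Optimal radius for $u=300$ |
|---|---|---|
| between $s^{-1}$ and $1$ (value of Ref. [3]) | 193 | 20.91 |
| between $s^{-2}$ and $s^{-1}$ | 282 | 19.68 |
| between $s^{-3}$ and $s^{-2}$ | 313 | 19.51 |
| a single hub | 321 | 19.51 |

The steps have a simple origin. Of order $Ms^i$ vertices lie at distance $i$ from the hubs. While this number is small compared with $n$, all of them can be chosen to have the lowest degree. Once it is large compared with $n$, a narrow spectrum forces the next layer to be a representative sample of the network.

## IX. Conclusions

We have bounded the smallest modularity spectral radius for every degree sequence with $\Delta\to\infty$ and $\Delta=n^{o(1)}$, and given corresponding constructions when $\Delta\gg\log^4n$. When the largest degrees are sufficiently common, the band edge of Nadakuditi and Newman is the sharp Alon–Boppana bound, and their density is shared by all networks that attain it. For the hub sequences of Sec. VIII, their hub formula is optimal for hub fractions well above $1/c$. Well below that fraction, an eigenvalue outside the band can be lowered whenever the bulk is irregular.

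We have not determined the crossover between steps, where $M/n$ is within a constant factor of a power of $1/c$ and the two sides of Result 1 can differ. Nor have we given constructions for $\Delta=O(\log^4n)$, or solved the different problem of minimizing $\lambda_2$ alone.
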